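# Technical Report: On the Best Sampling Pattern for Compressive Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compressive Toeplitz matrix records $J$ samples of the convolution of a random probe with an $S$-sparse channel of length $N$. The known concentration bounds hold for all sample locations and give a failure probability of $\exp(-cJ/S)$ at a fixed distortion. We ask how much smaller this probability becomes when the locations are chosen well. For a Gaussian probe of length $2N-1$ and $2\le S\le J\le N$, we show that the best exponent is of order $J/\log S$ when $SJ^{1+\eta}\le N$ for a fixed $\eta>0$, and of order $N/S$ when $SJ\ge N\log^4(2N)$. A binary probe of the same length can do better, and we find its best exponent exactly. If $S=J^{\sigma}$ with $1-\frac1m<\sigma<1-\frac1{m+1}$ for a fixed integer $m$, and $N\ge J^{2m+1}$, the smallest failure probability is $\exp(-(I_m+o(1))J)$ with an explicit $I_m>0$, and an explicit pattern attains it. The same exponents govern the Restricted Isometry Property when $J$ exceeds $S$ by suitable logarithmic factors.

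## I. Introduction

A standard way to estimate a communications channel is to transmit a known probe and record part of the output. Let $a\in\mathbb R^N$ be the impulse response and $\phi\in\mathbb R^P$ the probe. The outputs that involve every tap of $a$ have indices in $\{N,\dots,P\}$. We call a $J$-element subset $\Omega$ of these indices a *sampling pattern*. The measurements are

$$y_\omega=(\Phi a)_\omega=\sum_{n=1}^N a_n\phi_{\omega-n+1},\qquad \omega\in\Omega. \tag{1}$$

We write $L=P-N+1$ for the number of available locations and $p=J/L$ for the sampling rate, and we assume $J,S\le N$. The probe is $\phi=g/\sqrt J$, where the entries of $g$ are independent standard normal variables (a *Gaussian probe*) or independent uniform signs (a *binary probe*).

Let $\Sigma_S$ be the set of $S$-sparse unit vectors in $\mathbb R^N$, and fix $\epsilon\in(0,1)$. We measure the quality of a pattern by

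$$\mathcal F(\Omega)=\sup_{a\in\Sigma_S}\mathbb P\left\{\left|\|\Phi a\|_2^2-1\right|>\epsilon\right\},\qquad 
\mathcal F_{\rm RIP}(\Omega)=\mathbb P\Big\{\sup_{a\in\Sigma_S}\left|\|\Phi a\|_2^2-1\right|>\epsilon\Big\}.$$

The second quantity is the probability that $\Phi$ fails the Restricted Isometry Property (RIP) of order $S$. For a matrix with i.i.d. Gaussian entries, $\mathcal F$ is exponentially small in $J$. So is $\mathcal F_{\rm RIP}$, once $J$ is a large multiple of $S\log(eN/S)$ [2].

Less is known for Toeplitz matrices. Yap and Rozell [1] wrote (1) as the action of a repeated block diagonal matrix and obtained $\mathcal F(\Omega)\le2\exp(-c\epsilon^2J/S)$ for a Gaussian probe and every pattern. Sanandaji, Vincent and Wakin [3] proved this for contiguous samples and showed that the eigenvalue bound behind the factor $S$ is sharp there. Work on the RIP [4, 5, 6] has mainly reduced the number of rows. Krahmer, Mendelson and Rauhut [6] need $J\gtrsim S\log^2S\log^2P$ for any pattern, and the exponent in their probability bound is again $J/S$. Mendelson, Rauhut and Ward [7] use random patterns to prove the weaker null space property, with an exponent of at most order $S\log(eN/S)$.

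One feature stressed in [1] is that its bound does not distinguish contiguous from non-contiguous sampling. This paper asks what is gained by distinguishing them: which pattern is the most reliable, and how reliable is it? We make two contributions.

First, for a Gaussian probe we determine the best exponent up to constants, for every probe length, provided $pS$ lies outside the range $(J^{-\eta},\log^4(2L))$. Below this range the factor $S$ can be replaced by $\log S$, and in general by nothing smaller. In particular, no pattern has a failure probability $e^{-cJ}$ as $S,J\to\infty$ unless the probe has length of order $NJ$, which is enough to make all rows independent. Theorem III.1 of [1] states a failure probability $2\exp(-C_4J)$. For shorter probes, our result shows that $C_4$ must depend on $S$ whatever pattern is used.

Second, we show that a binary probe escapes this obstruction. When $S=J^\sigma$ and $N$ and $L=O(N)$ are at least a suitable power of $J$, we find the best exponent including its constant, except at the values $\sigma=1-1/m$. It is a step function of $\sigma$, and on its first steps it equals the exponent of an i.i.d. Gaussian matrix. We are not aware of an earlier exact exponent for these matrices, or of an earlier lower bound that applies to all patterns.

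## II. Concentration of Measure and the Sampling Pattern

Our starting point is the matrix of shifted signal blocks from [1]. After time reversal, we regard a channel as a function $a:\mathbb Z\to\mathbb R$ supported in an interval of $N$ consecutive integers. Then

$$y=J^{-1/2}Xg,\qquad X_{\omega u}=a(u-\omega). \tag{2}$$

Translating $a$ only relabels the nonzero columns of $X$, so the position of the interval is irrelevant. For $b$ supported on $\Omega$ we have $X^Tb=a*b$. The entries of $G=XX^T$ are $R_a(\omega-\omega')$, where $R_a(d)=\sum_t a(t)a(t+d)$.

Throughout, $\|\cdot\|$ is the operator norm, logarithms are natural, and $c,C$ are positive absolute constants unless a subscript indicates otherwise. Define

$$\rho(\Omega)=\max_{a\in\Sigma_S}\|X\|^2=\max_{a\in\Sigma_S}\ \max_{\operatorname{supp}b\subseteq\Omega,\ \|b\|_2=1}\|a*b\|_2^2 .$$

This is the worst value of the quantity called $\|\lambda\|_\infty$ in [1]. Since $\|X\|\le\|a\|_1$ and $\operatorname{tr}G=J$, we have $1\le\rho(\Omega)\le\min(S,J)$. For a Gaussian probe, $\rho$ determines both failure probabilities.

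**Lemma II.1.** *For a Gaussian probe and any pattern,*

$$e^{-CJ/\rho(\Omega)}\le\mathcal F(\Omega)\le2e^{-c\epsilon^2J/\rho(\Omega)}.$$

*If $J\ge C\epsilon^{-2}S\log^4(2P)$, the same bounds hold for $\mathcal F_{\rm RIP}(\Omega)$.*

*Proof:* The upper bound on $\mathcal F$ is inequality (10) of [1]. For a maximizing $a$, the component of $y$ along the top eigenvector of $G$ is $N(0,\rho/J)$. Its square exceeds $2$ with probability at least $e^{-CJ/\rho}$. This proves the lower bound on $\mathcal F$, and $\mathcal F_{\rm RIP}\ge\mathcal F$.

The matrix $\Phi$ consists of $N$ columns of a $J\times P$ partial circulant matrix. Under the stated condition on $J$, [6, Theorem 4.1] gives the RIP with constant $\epsilon/2$ with probability at least $1/2$. The supremum and infimum of $\|\Phi a\|_2$ over $\Sigma_S$ are $\sqrt{\rho/J}$-Lipschitz functions of $g$. Gaussian concentration about their medians completes the proof. ■

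We use three elementary facts repeatedly.

* **(F1)** If the rows of a matrix have norm at most $1$ and each column has at most $m$ nonzero entries, its squared operator norm is at most $m$. This follows by applying Cauchy–Schwarz in each column.
* **(F2)** For every $w\ge1$, some $w$ consecutive integers contain at least $J/\lceil L/w\rceil\ge\frac12\min(J,pw)$ points of $\Omega$.
* **(F3)** For finite sets $T,B\subset\mathbb Z$, Cauchy–Schwarz gives $\|1_T*1_B\|_2^2\ge|T|^2|B|^2/|T+B|$.

The bad channels will be built from the pattern itself. Write $hB=B+\dots+B$ with $h$ terms, and $0B=\{0\}$. The next lemma is a weak form of Macaulay's theorem, whose application to sumsets is developed in [8].

**Lemma II.2.** *If $|B|=k$ and $h\ge1$, then $|hB|\le\frac{k+h-1}{h}\,|(h-1)B|$.*

*Proof:* Represent each element of $hB$ by its lexicographically smallest multiplicity vector $n\in\mathbb Z_{\ge0}^k$ with $\sum_in_i=h$, and do the same for $(h-1)B$. If $n$ is a representative and $n_i\ge1$, then $n'=n-e_i$ is also a representative, since otherwise $n$ could be improved. Give the pair $(n,i)$ weight $n_i=n'_i+1$. The total weight is $h|hB|$. Summing instead over all pairs $(n',i)$ bounds it by $(h-1+k)|(h-1)B|$. ■

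## III. Optimal Patterns for Gaussian Probes

Set

$$\rho_0=\min\{J,\ 1+pN,\ \log(2S)+pS\}.$$

The term $pS$ comes from channels with consecutive taps. The term $\log(2S)$ comes from channels whose taps are sums of about $\log S$ sample locations. No pattern avoids either kind.

**Lemma III.1.** *Every pattern satisfies $\rho(\Omega)\ge c\rho_0$.*

*Proof:* See Appendix A.

**Lemma III.2.** *Let $0<\eta\le1$. For channels of any length:*

*(a) if $SJ^{1+\eta}\le L$, some pattern has $\rho(\Omega)\le C_\eta\log(2S)$;*

*(b) if $SJ\ge L\log^4(2L)$, some pattern has $\rho(\Omega)\le CpS$.*

*Proof:* See Appendix B.

The patterns in Lemma III.2 are random. Part (b) follows from the RIP of subsampled Fourier matrices [9]. The same route, even with the recent improvement in [13], leaves a factor depending on $L$ in part (a). To remove it we use a selection argument of the kind introduced by Bourgain [11] and Talagrand [12] for $\Lambda(q)$ sets, keeping track of the dependence on $q\approx\log S$. Our use of one smooth potential across all coefficient sizes is close to the greedy descent of Burstein, Iosevich and Krause [13].

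**Theorem III.1 (Gaussian probes).** *Let $0<\eta\le1$, and suppose that $SJ^{1+\eta}\le L$ or $SJ\ge L\log^4(2L)$. Then*

$$c\rho_0\le\min_\Omega\rho(\Omega)\le C_\eta\rho_0,\qquad 
e^{-CJ/\rho_0}\le\min_\Omega\mathcal F(\Omega)\le2e^{-c_\eta\epsilon^2J/\rho_0}.$$

*If also $J\ge C\epsilon^{-2}S\log^4(2P)$, the probability bounds hold for $\mathcal F_{\rm RIP}$. The lower bounds hold for all values of the parameters.*

*Proof:* Every pattern has $\rho\le J$. For the equispaced pattern with gap $\lfloor L/J\rfloor\ge1/(2p)$, each column of $X$ has at most $1+2pN$ nonzero entries, so $\rho\le1+2pN$ by (F1). Combine these observations with Lemmas III.1, III.2 and II.1. ■

When $L=N$ and $2\le S\le J$, the exponent $J/\rho_0$ is of order $\min(J/\log S,\,N/S)$. This improves the exponent $J/S$ of [1, 3, 6] by a factor of $\min(S/\log S,\,N/J)$ in the ranges covered by the theorem. As $S,J\to\infty$, the quantity $\rho_0$ stays bounded only if $pN$ does, that is, only if $L\gtrsim NJ$.

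## IV. Optimal Patterns for Binary Probes

A Gaussian probe fails by taking very large values on a small set of entries. A binary probe cannot do this, so only an obstruction that involves many entries can matter. For an integer $m\ge1$ define

$$I_m(\epsilon)=\sup_{0\le t<1/m}\frac{t(1+\epsilon)+\log(1-t)}2=
\begin{cases}\frac12\left(\epsilon-\log(1+\epsilon)\right),&(m-1)\epsilon\le1,\\[2pt]
\frac12\left(\frac{1+\epsilon}m+\log\left(1-\frac1m\right)\right),&(m-1)\epsilon>1.\end{cases}$$

By Cramér's theorem, $I_1(\epsilon)$ is the exponent of an i.i.d. Gaussian matrix.

A set of integers is a *$B_h$ set* if every sum of $h$ of its elements, with repetition allowed, determines the summands up to order. The $B_2$ sets are the Golomb rulers. For each prime $q$ and $h\ge2$, Bose and Chowla [14] construct a $B_h$ set of $q$ integers in $[1,q^h]$. Hence a $B_h$ pattern exists whenever $L\ge(2J)^h$.

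**Lemma IV.1.** *Let the probe be binary, let $\Omega$ be a $B_{2m}$ set, and let $a\in\Sigma_S$. For $s\ge0$ and $0\le t<1/m$,*

$$\mathbb P\Big\{\|\Phi a\|_2>s+\sqrt{3mS^{1+1/m}/J}\Big\}\le\exp\Big(-\frac J2\left[ts^2+\log(1-t)\right]+\frac{t\sqrt{JS}}{2(1-mt)}\Big), \tag{3}$$

$$\mathbb P\left\{\|\Phi a\|_2^2<1-\epsilon\right\}\le\exp\left(-\epsilon^2J/4+S/2\right). \tag{4}$$

*Proof:* See Appendix C.

The next lemma shows that no other pattern does better.

**Lemma IV.2.** *Fix $m\ge1$ and $\sigma\in(1-\frac1m,1)$. Let $J\to\infty$ with $S=J^{\sigma+o(1)}$, $N\ge J^{2m+1}$ and $L=O(N)$. For a binary probe and any sequence of patterns, there are channels $a\in\Sigma_S$ with*

$$\mathbb P\left\{\|\Phi a\|_2^2>1+\epsilon\right\}\ge\exp\left(-(I_m(\epsilon)+o(1))J\right).$$

*Proof:* See Appendix D.

**Theorem IV.1 (Binary probes).** *Fix $\epsilon\in(0,1)$, an integer $m\ge1$, and $\sigma$ with $1-\frac1m<\sigma<1-\frac1{m+1}$. Let $J\to\infty$ with $S=J^{\sigma+o(1)}$, $\min(N,L)\ge J^{2m+1}$ and $L=O(N)$. For a binary probe,*

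$$\min_\Omega\mathcal F(\Omega)=\exp\left(-(I_m(\epsilon)+o(1))J\right),$$

*and every $B_{2m}$ pattern attains this exponent. If $S\log N=o(J)$, the same holds for $\mathcal F_{\rm RIP}$.*

*Proof:* Lemma IV.2 gives the lower bound. For large $J$, a $B_{2m}$ pattern exists. We have $S^{1+1/m}=o(J)$, so (3), with $s=\sqrt{1+\epsilon}-o(1)$ and any fixed $t<1/m$, bounds the upper tail as required. The lower tail is covered by (4), because $I_m(\epsilon)\le I_1(\epsilon)\le\epsilon^2/4$.

For the RIP we use the covering argument of [2]. Fix $\delta\in(0,1/2)$ and take a $\delta$-net of the unit sphere on each support, with at most $(3N/\delta)^S=e^{o(J)}$ points in all. If the RIP fails, some point of the net has distortion greater than $(1-2\delta)\epsilon$. A union bound gives the exponent $I_m((1-2\delta)\epsilon)$. Now let $\delta\to0$. ■

The best exponent is therefore constant on each interval of $\sigma$, and it drops at $\sigma=1-1/m$ for every $m>1+1/\epsilon$. For $\epsilon=1/2$, it equals the i.i.d. Gaussian value $0.0473$ on the three steps below $\sigma=3/4$. It is $0.0437$ for $3/4<\sigma<4/5$ and $0.0384$ for $4/5<\sigma<5/6$. With the same parameters, Theorem III.1 shows that a Gaussian probe has a failure probability of at least $\exp(-CJ/\log S)$ for every pattern.

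## V. Extensions

Lemma IV.1 is non-asymptotic. With $m=1$ and the same covering argument, it shows that a binary probe sampled on a Golomb ruler has $\mathcal F_{\rm RIP}\le2e^{-c_\epsilon J}$ as soon as $J\ge C_\epsilon S(S+\log N)$. Thus the reliability stated in [1, Theorem III.1] is achieved by this choice of probe and pattern.

In the range excluded from Theorem III.1, monotonicity in $S$ and Lemma III.2(b) still give $\min_\Omega\rho\le C(\rho_0+\log^4(2L))$. Some exclusion is necessary. Fix $p=1/S$ and let $L=N\to\infty$. By Szemerédi's theorem [17], every pattern contains an $S$-term progression. Taking this progression for both $T$ and $B$ in (F3) gives $\rho\ge S/2$, whereas $\rho_0=O(\log(2S))$.

We have not determined the exact order throughout the excluded range. We also do not know whether Theorem IV.1 holds when $N$ is a power of $J$ that does not grow with $m$.

## Appendix A: Proof of Lemma III.1

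Since $\rho_0\le\min(J,pS)+\min(J,1+pN,\log(2S))$, it suffices to bound $\rho$ below by a multiple of each term.

For the first term, let $T$ be an interval of $S$ integers. By (F2), there is a set $B\subseteq\Omega$ within $S$ consecutive integers with $|B|\ge\frac12\min(J,pS)$. Then $|T+B|\le2S$, and (F3) gives $\rho\ge|B|/2$.

For the second term, put

$$k=\min\left\{\left\lceil\tfrac12\min(J,pN/2)\right\rceil,\ 1+\lfloor\log_4S\rfloor\right\}\ge c\min(J,1+pN,\log(2S)).$$

By (F2), there is a $k$-element set $B\subseteq\Omega$ of diameter at most $N/2$. Let $T=(k-1)B$. Then $|T|\le\binom{2k-2}{k-1}\le4^{k-1}\le S$, and Lemma II.2 gives $|T+B|\le2|T|$. By (F3),

$$\sum_{\omega,\omega'\in B}R_{1_T}(\omega-\omega')=\|1_T*1_B\|_2^2\ge k^2|T|/2 .$$

The set $T$ may be longer than the channel, so we cut it into windows. For $t\in\mathbb Z$, let $a_t$ be the indicator of $T\cap(t,t+N]$. Then $\sum_t\|a_t\|_2^2=N|T|$. For $|d|\le N/2$,

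$$\sum_tR_{a_t}(d)=(N-|d|)R_{1_T}(d)\ge\tfrac N2R_{1_T}(d).$$

Hence some nonzero $a_t$ has $\|a_t*1_B\|_2^2\ge k^2\|a_t\|_2^2/4$, and so $\rho\ge k/4$. ■

## Appendix B: Proof of Lemma III.2

*Reduction to the cyclic group.* We may assume $J\le L/2$. In part (a) this holds for large $J$, and bounded $J$ is trivial because $\rho\le J$. In part (b), $J>L/2$ gives $\rho\le S\le2pS$.

Let $C_0\ge4$ be a large absolute integer and $K=C_0J$. Draw $\omega_1,\dots,\omega_K$ independently and uniformly from $\mathbb Z_L$. The expected number of draws needed to see $J$ distinct values is at most $2J$. So with probability at least $1/2$ there are $J$ distinct values, and we identify $J$ of them with a pattern $\Omega$.

For $b\in\mathbb R^K$ define

$$\nu(b)=\max_a\Big\|a*\sum_ib_i\delta_{\omega_i}\Big\|_{\ell_2(\mathbb Z_L)},$$

where the maximum is over nonnegative $S$-sparse unit vectors on $\mathbb Z_L$. This is a seminorm, and it is monotone on nonnegative vectors.

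In the definition of $\rho$ we may take $a,b\ge0$. Given $a\ge0$ on $\mathbb Z$, the vector $\bar a(x)=(\sum_{t\equiv x\bmod L}a(t)^2)^{1/2}$ is an $S$-sparse unit vector on $\mathbb Z_L$. Cauchy–Schwarz gives $R_a(d)\le R_{\bar a}(d)$. Therefore

$$\rho(\Omega)\le\max\{\nu(b)^2:\ b\ge0,\ \|b\|_2=1\}. \tag{5}$$

Let $\chi_x$ be the character of $\mathbb Z_L$ indexed by $x$, and put $F_b=\sum_ib_i\chi_{\omega_i}$ and $\hat a=\sum_xa(x)\chi_x$. Norms $\|\cdot\|_{L^q}$ and inner products of such functions are taken with respect to the uniform probability measure. Then

$$\nu(b)=\max_a\|\hat aF_b\|_{L^2},\qquad\|\hat a\|_{L^2}=1,\qquad\|\hat a\|_{L^\infty}\le\sqrt S. \tag{6}$$

*Proof of (b).* We may assume that $L$ is large. We may also assume $S\le L$, since otherwise $\rho\le J\le pS$. Put $s=\lceil L/S\rceil$.

We use the theorem of Rudelson and Vershynin [9] in the form of [10, Theorem 12.31]: if $K\ge Cs\log^4L$, then with probability at least $1-L^{-\log^3L}$ the matrix $K^{-1/2}(\chi_{\omega_i}(\xi))_{i,\xi}$ has the RIP of order $s$ with constant $1/2$. Our hypothesis ensures this condition for large $C_0$. It follows that $\sum_{\xi\in E}|F_b(\xi)|^2\le\frac32K\|b\|_2^2$ whenever $|E|\le s$.

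The weights $|\hat a(\xi)|^2/S$ lie in $[0,1]$ and sum to $L/S\le s$. Hence $\nu(b)^2\le\frac32(KS/L)\|b\|_2^2$, and (5) proves (b).

*Proof of (a).* We proceed in three steps.

**Step 1: a smooth potential.** Put $q=2+2\log S$ and

$$\Psi(F)=\min_{F=F_1+F_2}\left(\|F_1\|_{L^q}^2+S\|F_2\|_{L^2}^2\right).$$

The minimizing pair is unique by strict convexity. By (6) and Hölder's inequality, $\|\hat aF_1\|_{L^2}\le S^{1/q}\|F_1\|_{L^q}\le\sqrt e\,\|F_1\|_{L^q}$. Also $\|\hat aF_2\|_{L^2}\le\sqrt S\|F_2\|_{L^2}$. Thus

$$\nu(b)\le2\sqrt{\Psi(F_b)}. \tag{7}$$

We use the standard smoothness of $L^q$: the function $t\mapsto\|F_1+t\chi_x\|_{L^q}^2$ has a derivative that is Lipschitz with constant $2(q-1)$. At the minimizing pair, its derivative at $t=0$ equals $2d_F(x)$, where $d_F(x)=S\operatorname{Re}\langle F_2,\chi_x\rangle$. Adding $t\chi_x$ to $F_1$, and using Parseval's identity, we obtain

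$$\Psi(F+t\chi_x)\le\Psi(F)+2t\,d_F(x)+(q-1)t^2,\qquad\sum_xd_F(x)^2\le S\Psi(F). \tag{8}$$

**Step 2: a greedy selection.** Put $\ell=1+\lceil\log_2K\rceil$, $H=\sum_{n\le K}1/n$ and $\gamma=\eta/4$. Let $\mathcal D$ be the set of vectors in $\mathbb R^K$ with entries in $\{0,1,\frac12,\dots,2^{1-\ell}\}$.

For $b\in\mathcal D$, list the support as $i_1,i_2,\dots$ in order of decreasing value, breaking ties by index. Start with $F=0$. At step $n$, *reject* $i_n$ if

$$d_F(\omega_{i_n})>\sqrt{\Psi(F)/(nH)}.$$

Otherwise *accept* it and add $b_{i_n}\chi_{\omega_{i_n}}$ to $F$.

For fixed $b$, the current $F$ depends only on earlier draws. By (8), the conditional probability of a rejection at step $n$ is at most $SnH/L$. There are at most $(eK\ell/n)^n$ vectors in $\mathcal D$ with $n$ nonzero entries. So the probability that some $b\in\mathcal D$ has more than a fraction $1-\gamma$ of its support rejected is at most

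$$\sum_{n\ge1}\Big(\frac{eK\ell}n\Big)^n2^n\Big(\frac{SnH}L\Big)^{(1-\gamma)n}\le\sum_{n\ge1}\Big[2e\ell K^\gamma\Big(\frac{SKH}L\Big)^{1-\gamma}\Big]^n .$$

Since $SJ/L\le J^{-\eta}$, the bracket is $O(J^{-\eta/2}\log^2J)$. For $J\ge J_0(\eta)$ the sum is less than $1/3$. Fix an outcome that avoids this event and has $J$ distinct draws.

**Step 3: bounding $\nu$.** Let $b'$ be the accepted part of $b\in\mathcal D$. Every initial segment of the list defines a vector in $\mathcal D$, so at least $\gamma n$ of the first $n$ indices are accepted, for every $n$. The values are nonincreasing, so summation by parts gives $\|b'\|_2^2\ge\gamma\|b\|_2^2$.

Let $\Psi_*$ be the largest value of $\Psi(F)$ during the procedure. Summing (8) over accepted steps and using $\sum_n1/(nH)\le1$ gives

$$\Psi_*\le2\sqrt{\Psi_*}\,\|b'\|_2+(q-1)\|b'\|_2^2 .$$

Hence $\sqrt{\Psi_*}\le(1+\sqrt q)\|b'\|_2$, and (7) gives $\nu(b')\le4\sqrt q\,\|b'\|_2$.

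Let $M$ be the maximum of $\nu(b)/\|b\|_2$ over nonzero $b\in\mathcal D$. For a maximizer, put $\theta=\|b'\|_2^2/\|b\|_2^2\ge\gamma$. Since $b-b'\in\mathcal D$,

$$M\le4\sqrt{q\theta}+M\sqrt{1-\theta}\le4\sqrt{q\theta}+M(1-\theta/2).$$

Therefore $M^2\le64q/\gamma$. Every nonnegative unit vector is dominated entrywise by a vector in $\mathcal D$ of squared norm at most $5$. By (5), $\rho(\Omega)\le320q/\gamma$. ■

## Appendix C: Proof of Lemma IV.1

The idea is to split $X$ into a part with few entries in each column and a part that is small on every sign vector. Let $T$ be the support of $a$, and put $D=mS^{1/m}+2m\le3mS^{1/m}$. For $t\in T'\subseteq T$, call $\omega\in\Omega$ *crowded* for $t$ in $T'$ if

$$|T'\cap(t+\omega-\Omega)|\ge m+1 .$$

**Step 1: every nonempty $T'$ has an element with at most $D$ crowded locations.** Suppose not, and fix $t_0\in T'$. We construct walks of $m$ steps in $T'$. At step $j$:

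1. Choose $\omega_j$ crowded for $t_{j-1}$ and different from all $\omega_i,\omega_i'$ with $i<j$. There are more than $mS^{1/m}$ choices.
2. Take the smallest $\omega_j'\in\Omega\setminus\{\omega_1,\dots,\omega_j\}$ such that $t_j=t_{j-1}+\omega_j-\omega_j'\in T'$. It exists because $\omega_j$ is crowded.

There are more than $m^mS\ge m!\,S$ walks, so more than $S$ different sets $\{\omega_1,\dots,\omega_m\}$ occur. Two walks with different sets must then have the same endpoint. Marking the second walk with tildes,

$$\sum_j\omega_j+\sum_j\tilde\omega_j'=\sum_j\tilde\omega_j+\sum_j\omega_j' .$$

By the $B_{2m}$ property, the two sides have the same summands. No $\omega_j$ equals any $\omega_i'$, so $\{\omega_j\}\subseteq\{\tilde\omega_j\}$. Both sets have $m$ elements, so they are equal, a contradiction.

**Step 2: the splitting.** Remove the elements of $T$ one at a time, each time using Step 1 on the remaining set. When $t$ is removed, assign the entry of $X$ at position $(\omega,t+\omega)$ to $X_2$ if $\omega$ is crowded, and to $X_1$ otherwise. This gives $X=X_1+X_2$.

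In column $u$, only the last $m$ elements of $T\cap(u-\Omega)$ to be removed contribute to $X_1$. By (F1), $\|X_1\|^2\le m$. For a sign vector $g$, we can write $X_2g=\sum_ta(t)v_t$, where each $v_t$ has at most $D$ nonzero entries, all $\pm1$. Hence

$$\|X_2g\|_2\le\|a\|_1\sqrt D\le\sqrt{3mS^{1+1/m}}. \tag{9}$$

**Step 3: the upper tail.** The diagonal entries of $X_1X_1^T$ are at most $1$. Let $E$ be its off-diagonal part. A $B_{2m}$ set is a $B_2$ set, so its nonzero differences are distinct. By Young's inequality,

$$\|E\|_F^2\le\sum_dR_{|a|}(d)^2\le\|a\|_1^2\|a\|_2^2\le S.$$

Since $X_1X_1^T\preceq I+E$, its eigenvalues $\lambda_i\in[0,m]$ satisfy $\sum_i(\lambda_i-1)_+\le\sqrt{JS}$.

We now compare signs with Gaussians, as is standard in this setting (see [15]). For a standard Gaussian vector $z$ and $0\le t<1/m$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb Ee^{t\|X_1g\|_2^2/2}=\mathbb Ee^{\sqrt t\langle X_1^Tz,g\rangle}\le\mathbb Ee^{t\|X_1^Tz\|_2^2/2}=\prod_i(1-t\lambda_i)^{-1/2}.$$

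Moreover,

$$-\log(1-t\lambda_i)\le-\log(1-t)+\frac{t(\lambda_i-1)_+}{1-mt}.$$

Markov's inequality and (9) prove (3).

**Step 4: the lower tail.** Call a column of $X$ *private* if it has exactly one nonzero entry. Let $v_\omega\le1$ be the squared norm of row $\omega$ on the private columns. If the entry at $(\omega,t+\omega)$ is not in a private column, then $t'-t=\omega-\omega'$ for some $t'\in T\setminus\{t\}$ and $\omega'\in\Omega$. For fixed $t$, each $t'$ determines $\omega$. So each tap loses at most $S$ entries, and $\sum_\omega v_\omega\ge J-S$.

Condition on the signs in the non-private columns. The variables $W_\omega=(Xg)_\omega^2$ are then independent. Each has the form $(Y+\zeta)^2$, with $\zeta$ constant, $Y$ symmetric, $\mathbb EY^2=v_\omega$ and $\mathbb EY^4\le3v_\omega^2$. Thus $\mu=\mathbb EW_\omega\ge v_\omega$ and $\mathbb EW_\omega^2\le3\mu^2$.

We use Bennett's quadratic majorant [16]. For $t>0$ and $\mu>0$, take the quadratic that agrees with $e^{-tw}$ at $0$ and is tangent to it at $3\mu$. It dominates $e^{-tw}$ on $[0,\infty)$ and has a positive leading coefficient. Taking expectations gives

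$$\mathbb Ee^{-tW_\omega}\le\tfrac23+\tfrac13e^{-3t\mu}\le\tfrac23+\tfrac13e^{-3tv_\omega}\le e^{-tv_\omega+t^2},$$

which is also true when $\mu=0$. The last inequality holds because $\log(\frac23+\frac13e^{-3x})$ vanishes at $0$, has slope $-1$ there, and has second derivative at most $2$ for $x\ge0$. Multiplying over $\omega$ and applying Markov's inequality with $t=\epsilon/2$ proves (4). ■

## Appendix D: Proof of Lemma IV.2

We construct a channel from the pattern and then bound the probability below by a change of measure.

**Step 1: the channel.** Put $k=\lceil J^{1/m}\rceil$. If $m=1$, let $B=\Omega$. If $m\ge2$, use (F2) and $L=O(N)$ to choose a $k$-element set $B\subseteq\Omega$ within $\lfloor N/(2m)\rfloor$ consecutive integers. In both cases $T_0=(m-1)B$ has diameter less than $N/2$, and $|T_0|\le k^{m-1}=O(J^{1-1/m})$.

Let $r=\lfloor S/|T_0|\rfloor$. Since $\sigma>1-1/m$, we have $r\ge J^\kappa$ for some fixed $\kappa>0$ and all large $J$. Choose greedily a set $Z$ of $r$ integers in $[0,N/2]$ such that the sets $T_0+\Omega+\tau$, $\tau\in Z$, are pairwise disjoint. This is possible because the number of forbidden values is at most

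$$r|T_0|^2J^2\le S|T_0|J^2=o(J^{4-1/m})=o(N).$$

Put $T=T_0+Z$, $a=|T|^{-1/2}1_T$ and $U=T+B$. Then $T$ has diameter less than $N$, and $S/2\le|T|\le S$. By Lemma II.2,

$$|U|=r|mB|\le\frac{k+m-1}m|T|. \tag{10}$$

Discard the zero columns of $X$, leaving $n\le JS$ columns. They come in groups of $r$ identical columns. The rows are linearly independent, being distinct shifts of a finitely supported function. Therefore $V=G^{-1/2}X$ is well defined and has orthonormal rows. Each column of $V$ is repeated $r$ times, so its squared norm is at most $1/r$.

**Step 2: a tilted distribution.** Fix $\alpha,\beta>0$ with $\alpha+\beta>\epsilon$. Put $\mu=\theta1_U$, where $\theta^2=\beta J/(k|T|)$. Then $\theta\to0$. For $\omega\in B$ we have $(X\mu)_\omega=\theta\sqrt{|T|}$. Together with (10), this gives

$$\|X\mu\|_2^2\ge\beta J,\qquad\|\mu\|_2^2\le(1+o(1))\beta J/m. \tag{11}$$

Define a distribution $\mathbb Q$ on pairs $(z,g)$ as follows. Draw $z\sim N(0,\alpha I_J)$ and set $h=\mu+V^Tz$. If $\|h\|_\infty\le1/2$, let the $g_u$ be independent signs with means $h_u$. Otherwise let them be uniform.

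There are at most $J^2$ coordinates $h_u$, each Gaussian with variance at most $\alpha J^{-\kappa}$. So $\|h\|_\infty=o(1)$ with probability tending to $1$. On this event, and given $z$, the entries of $\xi=g-h$ are independent, centered and bounded, with variances $1-o(1)$. A quadratic form $\xi^TA\xi$ then has variance at most $C\|A\|_F^2$.

Chebyshev's inequality now gives, with $\mathbb Q$-probability tending to $1$,

$$\begin{gathered}\|z\|_2^2=\alpha J+o(J),\qquad\|V\xi\|_2^2=J+o(J),\qquad\|h\|_2^2=\|\mu\|_2^2+\alpha J+o(J),\\ \langle z,V\xi\rangle=o(J),\qquad\langle h,\xi\rangle=o(J).\end{gathered}\tag{12}$$

Next, write $Xg=X\mu+G^{1/2}z+X\xi$. We have $\operatorname{tr}G=J$, $\|G\|\le S=o(J)$ and $\|G\|_F^2\le SJ=o(J^2)$. Hence, in probability,

$$\|G^{1/2}z\|_2^2=\alpha J+o(J),\qquad\|X\xi\|_2^2=J+o(J).$$

The cross term $\langle X\mu,G^{1/2}z\rangle$ is centered with variance at most $\alpha S\|X\mu\|_2^2$. Given $z$, the cross term $\langle X\mu+G^{1/2}z,X\xi\rangle$ is centered with variance at most $S\|X\mu+G^{1/2}z\|_2^2$. By (11), both are $o(\|X\mu\|_2^2)$ in probability. Therefore

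$$\|Xg\|_2^2\ge(1+\alpha+\beta-o(1))J>(1+\epsilon)J. \tag{13}$$

Let $\mathcal E$ be the event that (12), (13) and $\|h\|_\infty=o(1)$ all hold, with the error terms tending to zero slowly enough that $\mathbb Q(\mathcal E)\to1$.

**Step 3: the cost of the tilt.** Put $\lambda=\alpha/(1+\alpha)$. Let $\varphi_0$ be the density of $z$, and let $\varphi(\cdot\mid g)$ be the density of $N(\lambda V(g-\mu),\lambda I_J)$. Since $\varphi(\cdot\mid g)$ integrates to $1$,

$$\mathbb P\{\|Xg\|_2^2>(1+\epsilon)J\}\ge\sum_g2^{-n}\int1_{\mathcal E}(z,g)\,\varphi(z\mid g)\,dz
=\mathbb E_{\mathbb Q}\left[\frac{1_{\mathcal E}\,\varphi(z\mid g)}{\varphi_0(z)\prod_u(1+h_ug_u)}\right]. \tag{14}$$

We have $V(g-\mu)=z+V\xi$. On $\mathcal E$, (12) gives

$$\|z-\lambda V(g-\mu)\|_2^2=\left((1-\lambda)^2\alpha+\lambda^2\right)J+o(J)=\lambda J+o(J).$$

Consequently,

$$\log\frac{\varphi(z\mid g)}{\varphi_0(z)}=\frac J2\log\frac\alpha\lambda+o(J)=\frac J2\log(1+\alpha)+o(J).$$

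Using $\log(1+x)\le x-x^2/2+|x|^3/3$, we also have on $\mathcal E$

$$\sum_u\log(1+h_ug_u)\le\langle h,g\rangle-\tfrac12\|h\|_2^2+o(J)\le\frac J2\Big(\alpha+\frac\beta m\Big)+o(J).$$

Substituting in (14) yields

$$\mathbb P\{\|\Phi a\|_2^2>1+\epsilon\}\ge\exp\Big(-\frac J2\Big[\alpha-\log(1+\alpha)+\frac\beta m\Big]-o(J)\Big).$$

Take $\alpha=\epsilon$ if $(m-1)\epsilon\le1$, and $\alpha=1/(m-1)$ otherwise. As $\beta$ decreases to $\epsilon-\alpha$, half the bracket tends to $I_m(\epsilon)$. ■
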